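\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\qedb}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Optimal User Association for Hierarchical Federated Learning without Enumerating Server Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider how to assign $M$ mobile users to $N$ edge servers so that a round of hierarchical federated learning with equal bandwidth allocation is as short as possible. Gau, Wang and Liu solved the case $N=2$ in $O(M^{3}\log M)$ time. For fixed $N$, a known method solves one flow problem for each of the $\Theta(M^{N-1})$ vectors of server loads. We obtain faster exact algorithms for every fixed $N\ge2$. For two edge servers, we achieve $O(M)$ expected time, which is optimal, and $O(M\log M)$ deterministic time. For three edge servers, we achieve $O(M\log^{2}M)$ time. For every fixed $N\ge3$, we achieve $O(\min\{M^{N-2}\log^{2}M,\,M^{(2N+2)/3}\log M\})$ time. In addition, we give a $(1+\epsilon)$-approximation that takes $O(M\log M)$ time for fixed $N$ and $\epsilon$. Finally, we show that an exact algorithm with exponent below $N/2-1$ would beat exhaustive search for cliques.
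\end{abstract}

\section{Introduction}

Federated learning \cite{McMahan} trains a shared model on data that remain on user devices. In hierarchical federated learning (HFL) \cite{LiuICC}, each mobile user uploads its model to an edge server, and each edge server forwards an aggregate to a cloud server. A round ends when the last aggregate arrives. Under equal bandwidth allocation, every additional user of an edge server slows down all the others. The length of a round, called the HFL latency, therefore depends on which users share a server.

Luo \textit{et al.} \cite{Luo} improved a given association by transferring and exchanging users. Liu \textit{et al.} \cite{LiuTWC} associated users according to signal-to-noise ratios. Gau \textit{et al.} \cite{GauVTC} gave a greedy rule that accounts for edge-to-cloud delays. These schemes do not guarantee the minimum HFL latency. Gau, Wang and Liu \cite{TSDP} proved that their twin sorting dynamic programming (TSDP) algorithm attains the minimum in $O(M^{3}\log M)$ time for $M$ users and $N=2$ edge servers. For $N\ge3$, they gave a heuristic.

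Polynomial-time solvability for each fixed $N$ already follows from work on group activity selection. The algorithm of Darmann \textit{et al.} \cite[Theorem 4.5]{Darmann} tries every vector of group sizes and solves a flow problem for it. In the HFL setting, there are $\Theta(M^{N-1})$ such vectors and each network has more than $M$ nodes. Thus, this method spends $\Omega(M^{N})$ time on a single latency threshold. In contrast, for $N\ge3$ our entire running time is polynomially smaller than the number of load vectors. Table \ref{tab} compares the bounds.

We contribute the following results.
\begin{itemize}
\item For $N=2$, we find an optimal association in $O(M)$ expected time, or in $O(M\log M)$ deterministic time (Theorem 3). The first bound matches the size of the output.
\item For fixed $N\ge3$, we find an optimal association in $O(M^{N-2}\log^{2}M)$ deterministic time (Theorem 4). This is nearly linear for three edge servers.
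\item For fixed $N$, we also find one in $O(M^{(2N+2)/3}\log M)$ deterministic time (Theorems 7 and 8). We know of no earlier exact algorithm for this problem whose exponent is at most $cN+O(1)$ with $c<1$.
\item We give a nearly linear approximation scheme for fixed $N$ (Theorem 9). We also reduce $\kappa$-clique detection on $\nu$ vertices to an instance with $\kappa+2$ servers and $O(\kappa^{5}\nu^{2})$ users (Theorem 10).
\end{itemize}

\begin{table}[t]
\centering
\caption{Time needed for an optimal user association}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c}
$N$ & TSDP \cite{TSDP} & Method of \cite{Darmann} & This paper\\ \hline
$2$ & $O(M^{3}\log M)$ & $\Omega(M^{2})$ & $O(M)$ expected\\
$3$ & -- & $\Omega(M^{3})$ & $O(M\log^{2}M)$\\
$4$ to $7$ & -- & $\Omega(M^{N})$ & $O(M^{N-2}\log^{2}M)$\\
$\ge8$ & -- & $\Omega(M^{N})$ & $O(M^{(2N+2)/3}\log M)$
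\end{tabular}
\end{table}

Section II reviews related problems and the techniques that we borrow. Section III states the model and reduces optimization to a threshold test. Sections IV, V and VI present the three exact algorithms. Section VII treats approximation and hardness, and Section VIII concludes.

\section{Related Work}

Once a latency threshold is fixed, each user tolerates a certain maximum load at each server. Darmann \textit{et al.} \cite{Darmann} studied this condition under the name of decreasing preferences. Besides the algorithm mentioned above, they proved NP-completeness when the number of activities is part of the input. Rosner and Tamir \cite{Rosner} studied the same condition as bipartite matching with pair-dependent bounds. They gave hardness results for restricted tolerances and a polynomial-time algorithm for a constant number of machines. We therefore claim neither NP-hardness nor polynomial-time solvability for fixed $N$ as new. Our subject is the degree of the polynomial.

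Eiben \textit{et al.} \cite{Eiben} proved that group activity selection with general sets of approved sizes is W[1]-hard in the number of activities. Our reduction needs only upper bounds on the sizes. Ganian \textit{et al.} \cite{Ganian} used subset-sum dynamic programs for instances with few agent types, whereas all users may be distinct here. Chakrabarty \textit{et al.} \cite{CMNV} studied fairness and inapproximability in congestion games with player-specific costs. Bortnikov \textit{et al.} \cite{Bortnikov} studied client assignment when the delay is a distance plus a congestion term common to all clients of a server.

We use several established techniques. These are Hall's theorem \cite{Hall}, weighted-median search in sorted lists \cite{FJ}, cuttings \cite{Chazelle}, Chan's randomized optimization lemma \cite{Chan}, and the staircase sweep for three-dimensional maxima \cite{KLP}. Section VI adapts the partition of Overmars and Yap \cite{OY} for Klee's measure problem, and the uncrossing argument for submodular functions \cite{Schrijver}. Its main new idea is a trade-off: nearly tight Hall constraints enlarge a dynamic program, but they also leave few choices for the loads.

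\section{System Models and Problem Formulation}

We adopt the model of \cite{TSDP}, with $M\ge2$ users and $N\ge2$ edge servers. Write $[n]=\{1,\dots,n\}$. Let $\alpha_{m}\ge0$ be the computation time of user $m$. Let $\beta_{m,n}>0$ be its upload time to server $n$ with the full bandwidth. Let $d_{n}\ge0$ be the delay from server $n$ to the cloud. If $m$ is one of $x$ users of server $n$, its latency is
\begin{equation}
\ell_{m,n}(x)=\alpha_{m}+x\beta_{m,n}+d_{n}.\label{lat}
\end{equation}
An association is a partition $(A_{1},\dots,A_{N})$ of $[M]$, in which parts may be empty. Its \textit{load vector} is $(|A_{1}|,\dots,|A_{N}|)$. We seek an association that attains
\begin{equation}
h^{*}=\min_{(A_{1},\dots,A_{N})}\ \max_{n\in[N],\,m\in A_{n}}\ell_{m,n}(|A_{n}|).\label{opt}
\end{equation}

An arithmetic operation, a comparison, and rounding a number in $[0,M]$ to an integer each take unit time. Except in Theorem 10, $N$ is fixed and hidden constants depend on $N$. For a vector $z$ and a set $R$, write $z(R)=\sum_{n\in R}z_{n}$. Let $e_{n}$ be the $n$th unit vector.

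We need two forms of Hall's theorem. Suppose that each user in a set $U$ has a fixed set of allowed servers. Let $\rho(R)$ be the number of users in $U$ with an allowed server in $R$.
\begin{itemize}
\item[(H1)] Let $z\in\mathbb{Z}_{\ge0}^{N}$. The users can be assigned to allowed servers with loads at most $z$ if and only if $|U|-\rho(R)\le z([N]\setminus R)$ for all $R\subseteq[N]$.
\item[(H2)] Let $z\in\mathbb{Z}^{N}$. The users can be assigned to allowed servers with loads exactly $z$ if and only if $z([N])=|U|$ and $z(R)\le\rho(R)$ for all $R\subseteq[N]$.
\end{itemize}
Statement (H1) is Hall's theorem with $z_{n}$ copies of server $n$. In (H2), the inequality for $R=[N]\setminus\{n\}$ forces $z_{n}\ge0$, and then (H1) applies. In both cases, an assignment can be built in $O(M)$ time. To do so, we group the users by their allowed sets and compute an integral flow in a network with at most $2^{N}+N+2$ nodes.

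Fix a threshold $T$. The \textit{tolerance} $c_{m,n}$ is the largest $x\in[M]$ with $\ell_{m,n}(x)\le T$, or $0$ if there is none. By (\ref{lat}), all tolerances can be computed in $O(M)$ time. For $k\in\{0,\dots,M\}^{N}$, user $m$ \textit{accepts} server $n$ at $k$ if $k_{n}\le c_{m,n}$, and \textit{rejects} it otherwise. For $R\subseteq[N]$, define
\begin{align}
D_{R}(k)&=|\{m\in[M]:c_{m,n}<k_{n},\ \forall n\in R\}|,\\
G_{R}(k)&=D_{R}(k)+k(R).
\end{align}
The function $G_{R}$ is integer-valued, depends only on the coordinates in $R$, and strictly increases in each of them. We call the inequality $G_{R}(k)\le M$ \textit{constraint $R$}. A vector $k$ is \textit{feasible} if $k([N])=M$ and all constraints hold.

\textbf{Theorem 1:} A vector is feasible if and only if it is the load vector of an association with latency at most $T$. Given the vector, such an association can be built in $O(M)$ time.

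\textit{Proof:} An association with load vector $k$ has latency at most $T$ exactly when each user accepts its own server at $k$. Apply (H2) with $U=[M]$ and $\rho(R)=M-D_{R}(k)$. \qedb

The value $h^{*}$ is one of the $NM^{2}$ \textit{candidates} $\ell_{m,n}(x)$, where $x\in[M]$. We can search them without listing them.

\textbf{Theorem 2:} Consider a test of thresholds that takes time $\tau\ge M$ and that passes $T'$ whenever it passes some $T\le T'$. The smallest passing candidate can be found in $O(\tau\log M)$ time.

\textit{Proof:}

1. The candidates form $MN$ sorted lists, one for each pair $(m,n)$. Keep a window of consecutive entries in each list, initially the whole list. Give the middle entry of each nonempty window a weight equal to the window length. Find a weighted median $T$ of these entries in $O(M)$ time and test it.

2. If $T$ passes, record it. Then, in each window whose middle entry is at least $T$, delete that entry and all later ones. If $T$ fails, in each window whose middle entry is at most $T$, delete that entry and all earlier ones.

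3. Each iteration deletes at least a quarter of the remaining entries, so there are $O(\log M)$ iterations. Every deleted entry fails or is at least a recorded value. Hence, the smallest recorded value is the answer. \qedb

By Theorems 1 and 2, it suffices to design a test that finds a feasible vector or reports that none exists.

\section{The plane cutting algorithm}

In this section, $N=2$. We use two published results.

\textit{Cuttings} \cite{Chazelle}: Given $q$ lines, one can subdivide the plane in $O(q)$ time into $O(1)$ possibly unbounded triangles such that the interior of each meets at most $q/4$ of the lines.

\textit{Chan's lemma} \cite[Lemma 2.1]{Chan}, in the linear case: Consider a family of problems, each with a size and a value, in which problems of constant size take constant time. Suppose that, for a problem of size $q$, one can do both of the following in $O(q)$ time.
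\begin{itemize}
\item[(a)] Decide whether its value is less than a given number.
\item[(b)] Construct $O(1)$ problems of size at most $\lceil q/2\rceil$ whose smallest value equals its value.
\end{itemize}
Then its value can be computed in $O(q)$ expected time.

Associate with user $m$ the two lines $T=f_{m}(x)$ and $T=g_{m}(x)$, where $f_{m}(x)=\ell_{m,1}(x)$ and $g_{m}(x)=\ell_{m,2}(M-x)$. Call a point $(x,T)$ \textit{good} if some association with $|A_{1}|=x$ has latency at most $T$. By (H2), for $x\in\{0,\dots,M\}$ this is equivalent to
\begin{equation}
\begin{split}
&|\{m:f_{m}(x)>T\}|\le M-x,\\
&|\{m:g_{m}(x)>T\}|\le x,\\
&|\{m:f_{m}(x)>T\text{ and }g_{m}(x)>T\}|=0.
\end{split}\label{good}
\end{equation}

\textbf{Theorem 3:} When $N=2$, an optimal association can be found deterministically in $O(M\log M)$ time. It can also be found in $O(M)$ expected time by a randomized algorithm that is always correct.

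\textit{Proof:}

1. Fix $T$. Each user contributes to each count in (\ref{good}) on an interval of integers $x$, which is found in constant time. Marking the ends of the intervals and taking prefix sums gives the three counts for all $x$ in $O(M)$ time. Theorem 2 yields the deterministic bound.

2. A \textit{cell} is a point, an open segment or an open triangle. A line \textit{crosses} a cell if it meets the cell without containing it. If neither line of a user crosses a cell, the contribution of that user to (\ref{good}) is constant on the cell. A \textit{subproblem} consists of a cell $\Delta\subseteq[0,M]\times\mathbb{R}$, the list of users with a line crossing $\Delta$, and the three total contributions of the other users. Its size is the larger of the list length and the number of integers in the $x$-projection of $\Delta$. Its value is the infimum of $T$ over the good points of $\Delta$, or $\infty$ if there are none. A subproblem of constant size can be solved in constant time.

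3. We verify (a). The value is less than $t$ if and only if $\Delta'=\Delta\cap\{T<t\}$ contains a good point. The nonempty vertical sections of $\Delta'$ are either all points or all open intervals. Let $u(x)$ be the supremum of the section at $x$. In the first case, we check (\ref{good}) with $T=u(x)$. In the second case, we check (\ref{good}) with ``$>T$'' replaced by ``$\ge u(x)$''. This is correct because a good point stays good when it moves up. The function $u$ has $O(1)$ linear pieces. On each piece, each listed user contributes to each count on an interval of integers. Prefix sums therefore complete the check in $O(q)$ time for size $q$.

4. We verify (b). Compute a cutting of the at most $2q$ lines of the listed users. Subdivide $\Delta$ by this cutting and by the vertical line through the median integer of its projection, if there is one. Partition the resulting faces of all dimensions into $O(1)$ cells. Each new cell lies in a closed triangle of the cutting. A line crossing the cell has points of this triangle strictly on both sides, so it meets the interior of the triangle. Thus, each new list has at most $q/2$ users. Each new projection contains at most $\lceil q/2\rceil$ integers. The new lists and totals take $O(q)$ time. Since the new cells partition $\Delta$, their smallest value equals the value of $\Delta$.

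5. Partition $[0,M]\times[0,\max_{m,n}\ell_{m,n}(M)]$ into $O(1)$ cells. Their smallest value is $h^{*}$, and Chan's lemma computes it in $O(M)$ expected time. Step 1 with $T=h^{*}$ and Theorem 1 then give an optimal association. \qedb

\section{The staircase sweep algorithm}

In this section, $N\ge3$ and $T$ is fixed. A \textit{row} consists of the vectors
\[
(x,\ s-x,\ k_{3},\dots,k_{N}),\qquad x=0,\dots,s,
\]
where $k_{3},\dots,k_{N}$ are given and $s=M-k_{3}-\dots-k_{N}\ge0$. There are $O(M^{N-2})$ rows, and they contain all load vectors. Call a set $R$ \textit{proper} if $\emptyset\ne R\ne[N]$. Constraint $\emptyset$ always holds.

The algorithm cuts the rows into $O(M^{N-2})$ segments on which no proper constraint changes its truth value. It then handles constraint $[N]$ on a whole segment with one query.

\textbf{Theorem 4:} For each fixed $N\ge3$, an optimal association can be found deterministically in $O(M^{N-2}\log^{2}M)$ time.

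\textit{Proof:}

1. Let $R$ be proper and $i\in R$. Let $L_{R,i}(k)$ be the largest value in $\{0,\dots,M\}$ that can replace $k_{i}$ so that constraint $R$ holds, or $-1$ if there is none. It depends only on the coordinates in $R\setminus\{i\}$. Constraint $R$ holds at $k$ if and only if $k_{i}\le L_{R,i}(k)$.

2. We tabulate $L_{R,i}$. If $|R|=1$, a histogram of the tolerances gives it in $O(M)$ time. Otherwise, choose $j\in R\setminus\{i\}$ and fix the coordinates in $R\setminus\{i,j\}$. Retain the users that reject all servers in $R\setminus\{i,j\}$. Bucket them by $c_{m,i}$ and, separately, by $c_{m,j}$. Start at $(k_{i},k_{j})=(M,0)$. If constraint $R$ fails, decrease $k_{i}$ by one. If it holds, record $k_{i}$ and increase $k_{j}$ by one. Stop when $k_{j}>M$ or $k_{i}<0$, and set any remaining entries to $-1$. This is correct since $L_{R,i}$ is nonincreasing in $k_{j}$. Each move updates $D_{R}$ by reading one bucket, and no bucket is read twice. Thus, the walk takes $O(M)$ time and the table takes $O(M^{|R|-1})$ time. All tables together take $O(M^{N-2})$ time.

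3. Two neighboring vectors in a row have the form $z+e_{2}$ and $z+e_{1}$, where $z\ge0$ and $z([N])=M-1$. Cut the row between them if
\begin{equation}
z_{i}=L_{R,i}(z)\label{cut}
\end{equation}
for some proper $R$ and some $i\in R\cap\{1,2\}$. Suppose that a proper constraint $R$ holds at exactly one of the two neighbors. By monotonicity, it holds at $z$. It fails at $z+e_{i}$ for some $i\in\{1,2\}$, so $i\in R$ and (\ref{cut}) holds. Hence, each proper constraint has a constant truth value on each resulting segment.

4. Fix $R$ and $i$ in (\ref{cut}), and choose $j\notin R$. The $N-2$ coordinates of $z$ outside $\{i,j\}$ determine $z_{i}$ through (\ref{cut}). They then determine $z_{j}$ through $z([N])=M-1$. Therefore, there are $O(M^{N-2})$ cuts. We list and sort them in $O(M^{N-2}\log M)$ time. By table lookups at one vector of each segment, we retain exactly the segments that satisfy all proper constraints.

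5. It remains to find a vector with $D_{[N]}(k)=0$ on a retained segment. In a given row, call a user \textit{exposed} if it rejects all of the servers $3,\dots,N$. For $0\le x\le M$, let
\[
\psi(x)=\min\big(\{M\}\cup\{c_{m,2}:m\text{ exposed},\ c_{m,1}<x\}\big).
\]
Then $D_{[N]}=0$ at position $x$ of the row if and only if $x+\psi(x)\ge s$. Thus, it suffices to maximize $x+\psi(x)$ over each retained segment.

6. Fix $k_{4},\dots,k_{N}$ and visit the rows in increasing order of $k_{3}$. Initially, $\psi\equiv M$. A user that rejects servers $4,\dots,N$ becomes exposed when $k_{3}=c_{m,3}+1$ and stays exposed. No other user becomes exposed. When $m$ becomes exposed, let $x'$ be the first position with $\psi(x')\le c_{m,2}$, or $M+1$ if there is none. Since $\psi$ is nonincreasing, the only change is that $\psi(x)$ becomes $c_{m,2}$ for $c_{m,1}<x<x'$.

7. Store $\psi$ in a segment tree with lazy range assignment. Each node keeps the minimum of $\psi$ on its range, and the maximum and a maximizer of $x+\psi(x)$. Assigning a constant $c$ to a range with right end $r$ sets the minimum to $c$ and the maximum to $r+c$. Finding $x'$, assigning a range and querying a segment each take $O(\log M)$ time. There are $O(M^{N-3})$ sweeps, each with $O(M)$ setup time and at most $M$ updates. There are $O(M^{N-2})$ queries in total. Hence, the test takes $O(M^{N-2}\log M)$ time. Theorems 1 and 2 complete the proof. \qedb

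\section{The block dynamic programming algorithm}

We now lower the coefficient of $N$ in the exponent. Fix $T$ and let $\sigma=\lceil M^{1/3}\rceil$. The block dynamic programming (BDP) algorithm guesses a partition of the servers into $w$ blocks and selects one \textit{pivot} server in each block. It locates every other load within an interval of length $\sigma$, with $O(\sigma^{2})$ choices per load. Each pivot load then has only $O(\sigma)$ choices. A dynamic program over the block totals, with $O(\sigma^{w})$ states, finishes the search. Thus, every server costs a factor $O(\sigma^{2})$, whether or not it is a pivot.

The next theorem supplies the blocks. For an ordered partition $(B_{1},\dots,B_{w})$ of $[N]$ into nonempty blocks, write $R_{i}=B_{1}\cup\dots\cup B_{i}$.

\textbf{Theorem 5:} Let $k^{*}$ be feasible, let $\delta(R)=M-G_{R}(k^{*})$, and let $\lambda\ge0$. There is an ordered partition of $[N]$ such that
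\begin{itemize}
\item[(i)] $0\le\delta(R_{i})\le N^{2}\lambda$ for all $i\in[w]$, and
\item[(ii)] $\delta(R)>\lambda$ whenever $R$ is not a union of blocks.
\end{itemize}

\textit{Proof:}

1. The number $M-D_{R}(k^{*})$ counts the users that accept a server in $R$. It is a coverage function of $R$, so $\delta$ is submodular. By feasibility, $\delta\ge0$ and $\delta([N])=0$. Consequently,
\begin{equation}
\max\{\delta(R\cap R'),\,\delta(R\cup R')\}\le\delta(R)+\delta(R').\label{uncross}
\end{equation}

2. Let $\mathcal{F}=\{R:\delta(R)\le\lambda\}$, which contains $[N]$. Let $Q_{n}$ be the intersection of all members of $\mathcal{F}$ that contain $n$. At most $N$ members are needed for this intersection, namely $[N]$ and one for each server outside $Q_{n}$. By (\ref{uncross}), $\delta(Q_{n})\le N\lambda$. Moreover, $n\in Q_{n}$, and $j\in Q_{n}$ implies $Q_{j}\subseteq Q_{n}$.

3. Put $j$ and $n$ in the same block when $Q_{j}=Q_{n}$. Order the blocks by nondecreasing $|Q_{n}|$. By step 2, each $j\in Q_{n}$ lies in the block of $n$ or in an earlier block. Hence, $R_{i}=\bigcup_{n\in R_{i}}Q_{n}$, and (\ref{uncross}) gives (i).

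4. Let $R\in\mathcal{F}$ and $n\in R$. If $j$ is in the block of $n$, then $j\in Q_{j}=Q_{n}\subseteq R$. Thus, $R$ is a union of blocks, which proves (ii). \qedb

An interval $I_{n}=\{a_{n},\dots,b_{n}\}$ of loads \textit{splits} user $m$ at server $n$ if $a_{n}\le c_{m,n}<b_{n}$. If it does not, then whether $m$ accepts $n$ is the same for all $k_{n}\in I_{n}$. The following partition is a variant of that in \cite{OY}.

\textbf{Theorem 6:} For each $F\subseteq[N]$, the set $\{0,\dots,M\}^{F}$ can be partitioned into $O(\sigma^{2|F|})$ boxes $\prod_{n\in F}I_{n}$ with the following properties. In each box, every $I_{n}$ has at most $\sigma$ elements and splits at most $\sigma$ users, and no user is split at two servers. The boxes can be listed in $O(M)$ time per box.

\textit{Proof:}

1. A cut at $c$ separates $c$ from $c+1$. For server $n$, cut at $\sigma-1,2\sigma-1,\dots$. Also cut at the entries in positions $\sigma,2\sigma,\dots$ of the sorted list of $c_{1,n},\dots,c_{M,n}$. This gives $O(M/\sigma)=O(\sigma^{2})$ intervals, each with at most $\sigma$ elements. The users split by one interval occupy consecutive positions of the sorted list, none of which is a multiple of $\sigma$. Hence, there are fewer than $\sigma$ of them.

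2. Choose the intervals of a box one server at a time. Before choosing $I_{n}$, add a cut at $c_{m,n}$ for each user $m$ split by an interval already chosen. There are at most $N\sigma$ such users, so there are still $O(\sigma^{2})$ choices for $I_{n}$. None of these choices splits such a user again. By counting sort, each list of choices takes $O(M)$ time. \qedb

Given an ordered partition, let $p_{i}=\min B_{i}$ be the pivot of $B_{i}$, and let $F$ be the set of the other servers. Take a box from Theorem 6. We extend it to all $N$ coordinates by choosing a single value $a_{p_{i}}=b_{p_{i}}\in\{0,\dots,M\}$ for each pivot. Denote the extended box by $[a,b]$. We consider only the extensions with
\begin{equation}
M-4N^{3}\sigma\le G_{R_{i}}(a)\le M,\quad\forall i\in[w].\label{window}
\end{equation}

Let $U$ be the set of users not split in $[a,b]$. Each of them accepts the same servers throughout the box. Let $\rho(R)$ be the number of users in $U$ that accept a server in $R$. Call the box \textit{safe} if
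\begin{equation}
b(R)\le\rho(R)\text{ whenever $R$ is not a union of blocks}.\label{safe}
\end{equation}

Consider a vector $k\in[a,b]$, together with an assignment of the split users to servers that they accept at $k$. Let $y$ be the load vector of this assignment. Define $Z\subseteq\mathbb{Z}^{w}$ as the set of all vectors
\begin{equation}
\zeta=\big(k(B_{1})-y(B_{1}),\ \dots,\ k(B_{w})-y(B_{w})\big)\label{Z}
\end{equation}
that arise in this way. Algorithm \ref{bdp} looks for $\zeta\in Z$ with
\begin{equation}
\zeta([w])=|U|,\qquad\zeta(J)\le\rho\Big(\bigcup_{i\in J}B_{i}\Big),\ \forall J\subseteq[w].\label{final}
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{BDP}: test of a threshold $T$}
\label{bdp}
\begin{algorithmic}[1]
\Require $M$, $N$, the tolerances $c_{m,n}$.
\Ensure A feasible vector, or \textsc{none}.
\For{each ordered partition $(B_{1},\dots,B_{w})$ of $[N]$}
 \For{each box of Theorem 6 for the non-pivots $F$}
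  \For{each extension $[a,b]$ that satisfies (\ref{window})}
   \State Compute $U$ and $\rho$.
   \If{$[a,b]$ is safe}
    \State Compute $Z$ by dynamic programming.
    \If{some $\zeta\in Z$ satisfies (\ref{final})}
     \State \Return a vector $k$ that yields $\zeta$.
    \EndIf
   \EndIf
  \EndFor
 \EndFor
\EndFor
\State \Return \textsc{none}.
\end{algorithmic}
\end{algorithm}

\textbf{Theorem 7:} The BDP algorithm returns a feasible vector if one exists, and returns \textsc{none} otherwise.

\textit{Proof:}

1. Suppose that it returns $k$. Let $y$ be as in (\ref{Z}) and let $z=k-y$. By (\ref{final}), $z([N])=|U|$, and $z(R)\le\rho(R)$ for each union of blocks $R$. For every other $R$, (\ref{safe}) gives $z(R)\le b(R)\le\rho(R)$. By (H2), the users in $U$ can be assigned to accepted servers with loads $z$. Together with the split users, they form an association with load vector $k$ in which each user accepts its server. By Theorem 1, $k$ is feasible.

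2. Conversely, let $k^{*}$ be feasible. Take the ordered partition from Theorem 5 with $\lambda=2N\sigma$. Take the box that contains $(k_{n}^{*})_{n\in F}$, and extend it by $a_{p_{i}}=k_{p_{i}}^{*}$. At most $N\sigma$ users are split, and $0\le k_{n}^{*}-a_{n}\le\sigma$ for all $n$. Hence,
\[
0\le G_{R}(k^{*})-G_{R}(a)\le2N\sigma,\quad\forall R\subseteq[N].
\]
With Theorem 5(i), this gives $0\le M-G_{R_{i}}(a)\le2N^{3}\sigma+2N\sigma$. Thus, (\ref{window}) holds.

3. If $R$ is not a union of blocks, Theorem 5(ii) gives
\begin{align*}
\rho(R)&\ge M-D_{R}(k^{*})-N\sigma\\
&=k^{*}(R)+\delta(R)-N\sigma\\
&>k^{*}(R)+N\sigma\ \ge\ b(R).
\end{align*}
Thus, the box is safe.

4. Take an association for $k^{*}$ from Theorem 1, and let $y$ be the load vector of its split users. The users in $U$ have loads $k^{*}-y$. By (H2), the corresponding $\zeta\in Z$ satisfies (\ref{final}). Hence, the algorithm returns a vector at this box or earlier. \qedb

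\textbf{Theorem 8:} For each fixed $N$, the BDP algorithm runs in $O(M^{(2N+2)/3})$ time. Consequently, an optimal association can be found deterministically in $O(M^{(2N+2)/3}\log M)$ time.

\textit{Proof:}

1. The number of ordered partitions depends only on $N$. Fix one with $w$ blocks. Line 2 produces $O(\sigma^{2(N-w)})$ boxes.

2. For each box, choose the pivot values in the order $p_{1},\dots,p_{w}$. The integer $G_{R_{i}}(a)$ does not depend on the later pivots and strictly increases in $a_{p_{i}}$. Given the earlier choices, (\ref{window}) therefore leaves at most $4N^{3}\sigma+1$ values for $a_{p_{i}}$. We find them in $O(M)$ time from a histogram of $c_{m,p_{i}}$ over the users that reject all of $R_{i}\setminus\{p_{i}\}$ at $a$. Thus, there are $O(\sigma^{w})$ extensions. Listing them and running lines 4--5 takes $O(\sigma^{w}M)$ time.

3. For one extension, we compute $Z$ as follows. Start with the set that contains only $\zeta^{0}=(a(B_{1}),\dots,a(B_{w}))$. Process the servers $n\in F$ in turn. If $n\in B_{j}$, do the following for each $x\in I_{n}$.
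\begin{itemize}
\item Copy the current set and translate it by $(x-a_{n})e_{j}$.
\item For each user $m$ split at $n$, replace the copy by the union of its translates by $-e_{i}$. Here $i$ ranges over the blocks that contain a server accepted by $m$ when $k_{n}=x$.
\end{itemize}
The union of the copies over $x\in I_{n}$ is the next current set. A user split at $n$ is split nowhere else, so $x$ alone determines which servers it accepts. The choices for different servers $n$ are therefore independent, and the final set is exactly $Z$. Back pointers recover $k$.

4. Every vector in step 3 differs from $\zeta^{0}$ by at most $N\sigma$ in each coordinate. Each set thus fits in an array with $O(\sigma^{w})$ entries. By Theorem 6, there are $O(\sigma^{2})$ array operations. Lines 6--8 therefore take $O(\sigma^{w+2})$ time per extension.

5. Since $w\ge1$, we have $M\le\sigma^{3}\le\sigma^{w+2}$. The total time is
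\[
O\big(\sigma^{2(N-w)}\cdot\sigma^{w}\cdot\sigma^{w+2}\big)=O(\sigma^{2N+2})=O(M^{(2N+2)/3}).
\]
Theorems 1, 2 and 7 give the last claim. \qedb

Theorems 4 and 8 use the affine form (\ref{lat}) only to compute tolerances. For arbitrary nondecreasing functions $\ell_{m,n}$ that can be evaluated in constant time, binary search computes all tolerances in $O(M\log M)$ time. Both bounds are then unchanged. In particular, they hold for the exact Shannon upload time, which is proportional to $x/\log_{2}(1+x\gamma_{m,n})$, where $\gamma_{m,n}$ is the signal-to-noise ratio at full bandwidth. The term $x\beta_{m,n}$ used in \cite{TSDP} is an upper bound on this time.

\section{Approximation and Hardness Results}

If a small relative error is allowed, geometric rounding of the loads removes $N$ from the exponent of $M$.

\textbf{Theorem 9:} For fixed $N$ and any $0<\epsilon\le1$, an association with latency at most $(1+\epsilon)h^{*}$ can be found in $O\big((M+(\epsilon^{-1}\log M)^{N})\log M\big)$ time.

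\textit{Proof:}

1. Let $\Gamma$ consist of $0$, $M$, and the numbers $\lfloor(1+\epsilon)^{j}\rfloor\le M$ for integers $j\ge0$. Then $|\Gamma|=O(\epsilon^{-1}\log M)$. For each $x\in\{0,\dots,M\}$, there is $\hat{x}\in\Gamma$ with $x\le\hat{x}\le(1+\epsilon)x$.

2. Let $T$ pass if some $k\in\Gamma^{N}$ satisfies $D_{R}(k)\le k([N]\setminus R)$ for all $R$. This test is monotone in $T$. If $T$ passes, (H1) gives an association with loads at most $k$ in which each user accepts its server at $k$. Its latency is at most $T$.

3. By (\ref{lat}), $\ell_{m,n}(\hat{x})\le(1+\epsilon)\ell_{m,n}(x)$. Rounding up the loads of an optimal association and applying (H1) shows that $(1+\epsilon)h^{*}$ passes. The largest candidate not exceeding this number has the same tolerances, so it also passes.

4. To run the test, round each tolerance down to $\Gamma$ with a lookup table. This does not change acceptance at any $k\in\Gamma^{N}$. For each $R$, a histogram on $\Gamma^{R}$ and its prefix sums give all values of $D_{R}$. The test takes $O(M+|\Gamma|^{N})$ time, and Theorem 2 applies. \qedb

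We next relate the exponent of exact algorithms to clique detection.

\textbf{Theorem 10:} Given a graph on $\nu$ vertices and $\kappa\ge2$, one can construct in $O(MN)$ time an instance of (\ref{opt}) with $N=\kappa+2$ and $M=O(\kappa^{5}\nu^{2})$ such that $h^{*}\le1$ if and only if the graph has a clique of size $\kappa$.

\textit{Proof:}

1. Set $\alpha_{m}=d_{n}=0$ and $T=1$. The choice $\beta_{m,n}=1/(c_{m,n}+1/2)$ realizes any prescribed tolerance $c_{m,n}\in\{0,\dots,M\}$. It therefore suffices to specify tolerances.

2. Let the vertex set be $[\nu]$. Put $K=\kappa+1$, $V=\kappa\nu$ and $s=V+1$. For $u,v\in\{0,\dots,V\}$, let $\eta(u,v)=0$ if $uv=0$ or $\{u,v\}$ is an edge. Otherwise, let $\eta(u,v)=1$. For $x\in[V]^{K}$, define
\[
\Phi(x)=\Big(\sum_{i=1}^{K}x_{i}\Big)^{2}+\sum_{1\le i<j\le\kappa}\eta(x_{i},x_{j}).
\]
If $\sum_{i}x_{i}\ge s$ and $\Phi(x)\le s^{2}$, then $x_{1},\dots,x_{\kappa}$ are distinct vertices of a clique. Conversely, a clique $x_{1},\dots,x_{\kappa}$ can be completed by some $x_{K}\in[V]$ so that $\sum_{i}x_{i}=s$ and $\Phi(x)=s^{2}$.

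3. Write $I(\cdot)$ for an indicator. With $u$ and $v$ ranging over $[V]$, telescoping gives
\begin{align*}
x_{i}^{2}&=\sum_{u}(2u-1)I(x_{i}\ge u),\\
2x_{i}x_{j}+\eta(x_{i},x_{j})&=\sum_{u,v}\mu_{u,v}I(x_{i}\ge u)I(x_{j}\ge v),
\end{align*}
where
\begin{align*}
\mu_{u,v}={}&2+\eta(u,v)+\eta(u-1,v-1)\\
&-\eta(u-1,v)-\eta(u,v-1)\ \ge\ 0.
\end{align*}
The product $2x_{i}x_{K}$ has the same expansion with all coefficients equal to $2$. Thus, counting repetitions, $\Phi$ is a sum of $P$ \textit{terms}. Each term is one indicator or a product of two indicators on different coordinates. Moreover, $P=\Phi(V,\dots,V)=O(\kappa^{4}\nu^{2})$.

4. Let $N=K+1$ and $M=KP+s+s^{2}$. Create one user for each term. Its tolerance at server $N$ is $s^{2}$. For each factor $I(x_{i}\ge u)$ with $u\ge2$, its tolerance at server $i$ is $P+u-1$. Its other tolerances are $0$. The remaining $M-P$ users are \textit{fillers}. They have tolerance $P+V$ at servers $1,\dots,K$ and tolerance $0$ at server $N$.

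5. Suppose that a clique exists, and take $x$ from step 2. Assign to server $N$ the $s^{2}$ users whose terms equal $1$ at $x$. Every other term has a factor $I(x_{i}\ge u)$ with $u>x_{i}\ge1$. Assign its user to server $i$, where its tolerance is at least $P+x_{i}$. No server $i\le K$ now has more than $P$ users. Add fillers until server $i$ has $P+x_{i}$ users. The loads sum to $KP+s+s^{2}=M$, and all tolerances are respected.

6. Conversely, suppose that an association with load vector $k$ respects all tolerances. Then $k_{N}\le s^{2}$, and $k_{i}\le P+V$ for $i\le K$. Let $x_{i}=\max\{1,k_{i}-P\}\in[V]$. We have $\sum_{i}x_{i}\ge M-k_{N}-KP\ge s$. Consider a term that equals $1$ at $x$. For each of its factors $I(x_{i}\ge u)$ with $u\ge2$, we have $k_{i}\ge P+u$. Its user must therefore be at server $N$. Hence, $\Phi(x)\le k_{N}\le s^{2}$, and step 2 gives a clique. \qedb

Theorem 10 shows that the problem is W[1]-hard with parameter $N$. Moreover, for fixed $N\ge5$, an exact algorithm with running time $O(M^{\gamma})$ detects $(N-2)$-cliques in $O(\nu^{2\gamma})$ time. Any $\gamma<N/2-1$ would beat exhaustive search by a polynomial factor. This has been conjectured to be impossible for combinatorial algorithms, an informal class that excludes fast matrix multiplication (see, e.g., \cite{ASW}). Related hypotheses have recently been refuted by algebraic methods \cite{Fischer,Alman}. We therefore assert only the reduction, and none of our theorems depends on a hardness hypothesis.

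\section{Conclusion}

We have given faster exact algorithms for HFL user association under equal bandwidth allocation, for every fixed number of edge servers. The running time for two servers falls from $O(M^{3}\log M)$ to expected $O(M)$, and three servers can be handled in nearly linear time. For $N\ge3$, the exponent of $M$ is at most $\min\{N-2,(2N+2)/3\}$, up to logarithmic factors. These are asymptotic guarantees. The hidden constants grow quickly with $N$, and we have not evaluated the algorithms experimentally. It remains open whether four servers can be handled in truly subquadratic time, and whether the gap between the exponents $(2N+2)/3$ and $N/2-1$ can be closed.

\end{document}
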